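# ON THE CONVERGENCE OF THE HYPERBOLOID APPROXIMATION PROCEDURE WITH A VARIABLE PERTURBATION

Claude

*Autonomous unpublished manuscript*

The Hyperboloid Approximation Procedure (HAP) for the Euclidean multifacility location problem replaces each distance $t$ by $\sqrt{t^2+\epsilon}$. In 1993, Rosen and Xue proved that for fixed $\epsilon>0$ it converges to the minimizer of the perturbed objective, which need not solve the original problem. In this paper, iteration $s$ uses its own perturbation $\epsilon_s>0$. We determine exactly which sequences $\{\epsilon_s\}$ make the HAP approach the optimal set of every fully chained problem from every initial point. The sequence must tend to zero, $\sum\sqrt{\epsilon_s}$ must diverge, and the variation of $\sqrt{\epsilon_s}$ must be asymptotically negligible relative to that sum. For any $\omega_s\to\infty$, we give one sequence under which the iterates always converge to a single exact solution, with objective error $O(\omega_s/s)$ and a constant depending on the problem and the initial point. In dimension two or more, no sequence achieves $O(1/s)$ on all problems. The same results hold for the Gauss-Seidel HAP.

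---

Suppose that $m$ existing facilities are located at $a_1,\dots,a_m\in\mathbb R^d$ and that nonnegative weights $w_{ji}$ and $v_{jk}$ are given. The Euclidean multifacility location (EMFL) problem asks for locations $x=(x_1,\dots,x_n)$ of $n$ new facilities that minimize

$$f(x)=\sum_{j=1}^n\sum_{i=1}^m w_{ji}\|x_j-a_i\|+\sum_{1\le j<k\le n}v_{jk}\|x_j-x_k\|. \tag{1}$$

Two facilities are *linked* if the weight between them is positive. Throughout, every problem is assumed to be *fully chained*: a path of links joins each new facility to an existing one.

For $n=1$, the classical method is that of Weiszfeld (1937). Its convergence was analyzed by Kuhn (1973) and its rate by Beck and Sabach (2015). Miehle (1958) extended it to several facilities, but his algorithm can converge to a nonoptimal point (Rosen and Xue 1992). The difficulty is that $f$ is not differentiable where linked facilities coincide. Eyster, White and Wierwille (1973) therefore applied the iteration to

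$$f_\epsilon(x)=\sum_{j,i} w_{ji}\sqrt{\|x_j-a_i\|^2+\epsilon}+\sum_{j<k}v_{jk}\sqrt{\|x_j-x_k\|^2+\epsilon}, \tag{2}$$

and called the result the Hyperboloid Approximation Procedure (HAP). Ostresh (1977) obtained a descent property, and Morris (1981) proved convergence of the Gauss-Seidel variant. Rosen and Xue (1993) proved that the HAP itself converges to the minimizer of $f_\epsilon$ from any initial point. Frenk and Kleijn (1994) proved convergence of a version for perturbed $l_p$ distances, $1\le p\le2$. These results keep $\epsilon>0$ fixed, so the limit is in general not a solution of (1).

More is known about related methods. For iteratively reweighted least squares, Beck (2015) gives rates under fixed smoothing. Daubechies et al. (2010), Voronin and Daubechies (2015) and Kümmerle, Mayrink Verdun and Stöger (2021) reduce the smoothing by adaptive rules in sparse recovery and regularization. Boţ and Hendrich (2012) obtain an $O(\ln s/s)$ error for an accelerated gradient method with variable smoothing. Toyoda, Nishioka and Tanaka (2023) analyze gradient steps whose size is of the order of a decreasing smoothing parameter. These analyses do not cover the HAP, whose step size differs between facilities and depends on the iterate. We know of no earlier necessary and sufficient condition on its perturbations.

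In this paper, iteration $s$ uses an arbitrary prescribed number $\epsilon_s>0$. Let $\epsilon\ge0$, with $f_0=f$. We prove that the iterates approach the set of minimizers of $f_\epsilon$, for every problem and every initial point, if and only if

**(C1)** $\ \epsilon_s\to\epsilon$;

**(C2)** $\ \displaystyle\sum_{s=0}^\infty\sqrt{\epsilon_s}=\infty$;

**(C3)** $\ \displaystyle\lim_{k\to\infty}\ \sup_{l\ge k}\ \frac{\sum_{s=k}^l\left|\sqrt{\epsilon_{s+1}}-\sqrt{\epsilon_s}\right|}{1+\sum_{s=k}^l\sqrt{\epsilon_s}}=0.$

A constant sequence gives the theorem of Rosen and Xue, and $\epsilon=0$ gives exact solutions of (1). Condition (C2) is the analog of the familiar divergent step size rule. Condition (C3) is needed because a fluctuating perturbation can propel a group of nearly coincident facilities away from the optimum.

We also show that the choice $\epsilon_s=(\ln(s+3)/(s+3))^2$ makes the whole sequence converge to one solution of (1), even when there are many, with objective error $O(\ln s/s)$. The logarithm can be replaced by any factor tending to infinity by changing the sequence. For $d\ge2$ it cannot be removed.

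Section 1 states the algorithm, and Section 2 establishes the growth and descent estimates. Section 3 proves the characterization. Section 4 treats rates and the convergence of the whole sequence, and Section 5 treats the Gauss-Seidel HAP.

## 1. THE HAP WITH A VARIABLE PERTURBATION

We index the links by $e$, write $c_e>0$ for the weight of link $e$, and put $W=\sum_e c_e$. Let $z_e(x)$ be $x_j-a_i$ or $x_j-x_k$ ($j<k$), according to the ends of $e$. For $\mu\ge0$, define

$$Z_e(x,\mu)=(z_e(x),\mu)\in\mathbb R^{d+1},\qquad r_e=\|Z_e(x,\mu)\|,\qquad F(x,\mu)=\sum_e c_er_e.$$

Then $f_\epsilon(x)=F(x,\sqrt\epsilon)$. The function $F$ is jointly convex in $(x,\mu)$, and it is nondecreasing and $W$-Lipschitz in $\mu$. For $\mu>0$, let $\nabla_jF$ be its gradient with respect to $x_j$, and put

$$\Psi(x,\mu)=\frac{\partial F}{\partial\mu}=\sum_e\frac{c_e\mu}{r_e},\qquad D_j(x,\mu)=\sum_{e\ni j}\frac{c_e}{r_e}.$$

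The Miehle transformation is

$$T_j(x,\mu)=x_j-\frac{\nabla_jF(x,\mu)}{D_j(x,\mu)}. \tag{3}$$

Equivalently, $T_j(x,\mu)$ is the average of the facilities linked to $x_j$, taken with the weights $c_e/r_e$.

**Algorithm HAP**

**STEP 0.** Take an initial point $x^0$ and a *schedule* $\{\epsilon_s\}$ of positive numbers. Set $s:=0$.

**STEP 1.** Set $\mu_s:=\sqrt{\epsilon_s}$ and $x_j^{s+1}:=T_j(x^s,\mu_s)$ for $j=1,\dots,n$.

**STEP 2.** Increase $s$ by one and return to Step 1.

There is no stopping test, since a fixed point for one perturbation need not be fixed for the next.

Let $X_\epsilon$ be the set of minimizers of $f_\epsilon$ and $f_\epsilon^*$ the minimum value, with $f^*=f_0^*$. Distances between configurations are measured by $\|u\|_\infty=\max_j\|u_j\|$. We call a schedule *universal for $\epsilon$* if $\operatorname{dist}(x^s,X_\epsilon)\to0$ for every problem in $\mathbb R^d$ and every $x^0$.

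## 2. PRELIMINARY THEOREMS AND DESCENT PROPERTIES

Let $K$ be the convex hull of the existing facilities and the points $x_1^0,\dots,x_n^0$, and let $\Delta$ be its diameter. In this section the schedule is bounded, and we put

$$\bar\mu=\sup_s\mu_s,\qquad R=\sqrt{\Delta^2+\bar\mu^2}.$$

Thus $r_e\le R$ when $x\in K^n$ and $\mu\le\bar\mu$. Let $\Lambda$ be the least number such that each new facility is joined to an existing one by a path with $\sum 1/c_e\le\Lambda$.

For a displacement $u=(u_1,\dots,u_n)$ and a link $e$ between new facilities $j<k$, put $u_e^\pm=u_j\pm u_k$. For a link from new facility $j$ to an existing facility, put $u_e^\pm=u_j$. Then $z_e(x+u)=z_e(x)+u_e^-$. The triangle and Cauchy-Schwarz inequalities along a path give, for either sign,

$$\|u\|_\infty^2\le\Lambda\sum_e c_e\|u_e^\pm\|^2. \tag{4}$$

**Proposition 1.** *All iterates lie in $K^n$. For each $\epsilon\ge0$, the set $X_\epsilon$ is nonempty, and its points have all new facilities in the convex hull of the existing ones.*

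**Proof.** The first claim holds because (3) is an average. For the second, project all new facilities onto the convex hull of the existing ones. No link becomes longer. If some facility was outside the hull, its path contains a link with exactly one end outside, and that link becomes strictly shorter. The minimization may therefore be restricted to a compact set, and no minimizer lies outside it. ∎

The next proposition uses two standard facts.

- The distance to a nonempty polyhedron, given by a fixed finite linear system, is at most a constant times the largest violation of that system (Hoffman 1952).
- A bounded semialgebraic function on $(0,1)$ has a limit at $0$ and differs from it by $O(\mu^\eta)$ for some $\eta>0$. This follows from its Puiseux expansion (Bochnak, Coste and Roy 1998).

Error bounds of this type for sums of Euclidean norms are known (Tseng 2010, Zhou and So 2017). We need one that is uniform in $\mu$.

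**Proposition 2.** *For $\mu>0$, the function $F(\cdot,\mu)$ has a unique minimizer $x(\mu)$. Moreover:*

*(a) For $x\in K^n$ and $0<\mu\le\bar\mu$,*

$$F(x,\mu)-F(x(\mu),\mu)\ge\frac{\mu^2}{2\Lambda R^3}\|x-x(\mu)\|_\infty^2.$$

*(b) There are constants $\alpha\ge0$, $\eta\in(0,1]$ and $C>0$ such that the convex function $E(x,\mu)=F(x,\mu)-f^*-\alpha\mu$ is nonnegative and*

$$\operatorname{dist}(x,X_0)^2\le C\,(E(x,\mu)+\mu^2)\qquad(x\in K^n,\ 0\le\mu\le\bar\mu), \tag{5}$$

$$E(x(\mu),\mu)=O(\mu^{1+\eta})\qquad(\mu\downarrow0). \tag{6}$$

**Proof.** For any vector $Z$ and unit vector $P$,

$$\operatorname{dist}(Z,\mathbb R_+P)^2\le\big\|Z-\|Z\|P\big\|^2=2\|Z\|\,(\|Z\|-P\cdot Z). \tag{7}$$

Let $x(\mu)$ be any minimizer, and let $P_e(\mu)=(p_e(\mu),\pi_e(\mu))$ be the unit vector in the direction of $Z_e(x(\mu),\mu)$. Stationarity says that $\sum_e c_ep_e(\mu)\cdot u_e^-=0$ for all $u$. Hence, for all $x$ and $\nu\ge0$,

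$$\sum_e c_eP_e(\mu)\cdot Z_e(x,\nu)=F(x(\mu),\mu)+(\nu-\mu)\sum_e c_e\pi_e(\mu). \tag{8}$$

(a) Put $u=x-x(\mu)$ and $Z_e=Z_e(x,\mu)$. By (8), the left side in (a) equals $\sum_e c_e(\|Z_e\|-P_e(\mu)\cdot Z_e)$. The squared distance from $Z_e$ to the line spanned by $P_e(\mu)$ is

$$\|u_e^-\|^2-(p_e(\mu)\cdot u_e^-)^2\ge\pi_e(\mu)^2\|u_e^-\|^2\ge\frac{\mu^2}{R^2}\|u_e^-\|^2.$$

Now (7) and (4) give (a). The same argument with $\bar\mu$ enlarged if necessary gives uniqueness for every $\mu>0$.

(b) Each $P_e(\mu)$ is bounded and semialgebraic in $\mu$. So there are unit vectors $P_e=(p_e,\pi_e)$ and $\eta\in(0,1]$ with $P_e(\mu)=P_e+O(\mu^\eta)$. Put $\alpha=\sum_e c_e\pi_e$. Letting $\mu\downarrow0$ in (8) gives $\sum_e c_eP_e\cdot Z_e(x,\nu)=f^*+\alpha\nu$. Therefore

$$E(x,\nu)=\sum_e c_e\big(\|Z_e(x,\nu)\|-P_e\cdot Z_e(x,\nu)\big)\ge0.$$

In particular, $X_0$ is the polyhedron on which $Z_e(x,0)\in\mathbb R_+P_e$ for all $e$. Hoffman's bound and (7) give, for some constant $H$,

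$$\operatorname{dist}(x,X_0)\le H\max_e\operatorname{dist}(Z_e(x,0),\mathbb R_+P_e)\le H\Big(\mu+\max_e\sqrt{2RE(x,\mu)/c_e}\Big).$$

This proves (5). Finally, take $x\in X_0$ and $\nu=0$ in (8). The left side is at most $f^*$, so

$$E(x(\mu),\mu)\le\mu\sum_e c_e(\pi_e(\mu)-\pi_e)=O(\mu^{1+\eta}).\qquad∎$$

In the next two theorems, $x\in K^n$, $0<\mu\le\bar\mu$, and

$$y=T(x,\mu),\qquad h=y-x,\qquad \delta=F(x,\mu)-F(y,\mu),\qquad r_e'=\|Z_e(y,\mu)\|.$$

The first is the descent computation of Rosen and Xue (1993). We retain the terms $\|h_j+h_k\|^2$ that their inequality discards.

**Theorem 1.** *We have*

$$2\delta=\sum_e\frac{c_e}{r_e}\Big(\|h_e^+\|^2+(r_e'-r_e)^2\Big), \tag{9}$$

*and consequently*

$$\|h\|_\infty^2\le2\Lambda R\,\delta. \tag{10}$$

**Proof.** By (3), $\sum_j(\nabla_jF+D_jh_j)\cdot u_j=0$ for every $u$. Group the terms by links and use $h_j\cdot u_j+h_k\cdot u_k=\frac12(h_e^+\cdot u_e^++h_e^-\cdot u_e^-)$. This gives

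$$\sum_e\frac{c_e}{r_e}\Big(z_e(x)+\tfrac12h_e^-\Big)\cdot u_e^-=-\frac12\sum_e\frac{c_e}{r_e}\,h_e^+\cdot u_e^+. \tag{11}$$

Take $u=h$. Since

$$(2z_e(x)+h_e^-)\cdot h_e^-=r_e'^2-r_e^2=2r_e(r_e'-r_e)+(r_e'-r_e)^2,$$

we obtain (9). Inequality (10) follows from (9), (4) and $r_e\le R$. ∎

Combining (10) directly with (3) bounds the squared gradient only by a multiple of $\delta/\mu^2$. The sharp condition (C2) requires an estimate in terms of $\delta/\mu$. We obtain it by working at the midpoint of the step.

**Theorem 2.** *For every configuration $\xi$ and every $\nu\ge0$,*

$$F(x,\mu)-F(\xi,\nu)\le(\mu-\nu)\Psi(x,\mu)+\big(\|x-\xi\|_\infty+|\mu-\nu|\big)\sqrt{\frac{2W\delta}{\mu}}+\frac{2W\Lambda R\,\delta}{\mu}. \tag{12}$$

**Proof.** Fix a link and omit its index. Let $Z=Z(x,\mu)$, $Z'=Z(y,\mu)$ and $Z^*=Z(\xi,\nu)$, with norms $r$, $r'$ and $r^*$. Put $N=(Z+Z')/(2r)$. Since $\|N\|\le(r+r')/(2r)$,

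$$N\cdot Z^*\le r^*+\frac{r'-r}{2}+\frac{(r'-r)(r^*-r)}{2r}.$$

Since $2Z\cdot Z'=r^2+r'^2-\|h^-\|^2$,

$$N\cdot Z=r+\frac{r'-r}{2}+\frac{(r'-r)^2-\|h^-\|^2}{4r}.$$

Subtracting and dropping a square, we get

$$r-r^*\le N\cdot(Z-Z^*)+\frac{(r'-r)(r^*-r)}{2r}+\frac{\|h^-\|^2}{4r}.$$

Put $u=x-\xi$. Then $Z-Z^*=(u^-,\mu-\nu)$ and $N=(z(x)+\frac12h^-,\mu)/r$. Multiply by $c_e$, sum, and use (11):

$$F(x,\mu)-F(\xi,\nu)\le(\mu-\nu)\Psi+\frac12\sum_e\frac{c_e}{r_e}\Big((r_e'-r_e)(r_e^*-r_e)-h_e^+\cdot u_e^+\Big)+\sum_e\frac{c_e\|h_e^-\|^2}{4r_e}.$$

We have $\sum_e c_e/r_e\le W/\mu$ and

$$\|u_e^+\|^2+(r_e^*-r_e)^2\le\|u_e^+\|^2+\|u_e^-\|^2+(\mu-\nu)^2\le4\big(\|u\|_\infty+|\mu-\nu|\big)^2.$$

Hence the Cauchy-Schwarz inequality and (9) bound the middle term by the middle term of (12). The last sum is at most $W\|h\|_\infty^2/\mu$, and (10) completes the proof. ∎

From now on, $\delta_s=F(x^s,\mu_s)-F(x^{s+1},\mu_s)\ge0$.

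**Corollary 1.** *Let $0\le\epsilon\le\bar\mu^2$ and $\Gamma_s=F(x^s,\mu_s)-f_\epsilon^*$. There is a $\kappa>0$ such that, for all $s$,*

$$\Gamma_{s+1}\le\Gamma_s-\delta_s+W(\mu_{s+1}-\mu_s)_+,\qquad \delta_s\ge\kappa\mu_s\big(\Gamma_s-5W|\mu_s-\sqrt\epsilon|\big). \tag{13}$$

*If $\epsilon>0$, we may take $\kappa=\epsilon/(8W\Lambda R^3)$.*

**Proof.** The first inequality holds because $F$ is nondecreasing and $W$-Lipschitz in $\mu$.

Put $g=f_\epsilon(x^s)-f_\epsilon^*$, and let $\xi$ be a point of $X_\epsilon$ nearest to $x^s$. Proposition 2 gives $g\ge\sigma\|x^s-\xi\|_\infty^2$ with $\sigma>0$ independent of $s$. (For $\epsilon=0$, use (5) with $\mu=0$.) Apply (12) with $\mu=\nu=\mu_s$:

$$g-2W|\mu_s-\sqrt\epsilon|\le\sqrt{\frac{2Wg\delta_s}{\sigma\mu_s}}+\frac{2W\Lambda R\delta_s}{\mu_s}\le\frac g2+W\Big(\frac1\sigma+2\Lambda R\Big)\frac{\delta_s}{\mu_s}.$$

Since $g\ge\Gamma_s-W|\mu_s-\sqrt\epsilon|$, the second inequality of (13) holds whenever $1/\kappa\ge2W(1/\sigma+2\Lambda R)$. For $\epsilon>0$, use $\sigma=\epsilon/(2\Lambda R^3)$ and $\epsilon\le R^2$. ∎

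## 3. GLOBAL CONVERGENCE OF THE HAP

We first show that (C1)–(C3) are sufficient, and then that each is necessary. Write

$$S(k,l)=\sum_{s=k}^l\mu_s,\qquad V(k,l)=\sum_{s=k}^l|\mu_{s+1}-\mu_s|.$$

**Lemma 1.** *A schedule satisfying (C1)–(C3) is universal for $\epsilon$.*

**Proof.** Fix $\gamma>0$. Choose $s_0$ such that $5W|\mu_s-\sqrt\epsilon|\le\gamma/2$ for $s\ge s_0$ and

$$WV(k,l)\le\min\{\gamma,\kappa\gamma/4\}\,(1+S(k,l))\qquad(l\ge k\ge s_0).$$

Suppose that $k\ge s_0$ and $\Gamma_s>\gamma$ for $k\le s\le l$. Summing (13) gives

$$\Gamma_{l+1}\le\Gamma_k-\frac{\kappa\gamma}{2}S(k,l)+WV(k,l)\le\Gamma_k+\gamma-\frac{\kappa\gamma}{4}S(k,l). \tag{14}$$

The sequence $\{\Gamma_s\}$ is bounded below, so (C2) shows that $\Gamma_s\le\gamma$ for infinitely many $s$.

If $k>s_0$ and $\Gamma_{k-1}\le\gamma$, then $\Gamma_k\le2\gamma$ by (13). By (14), $\Gamma_s$ then stays at most $3\gamma$ until it next falls to $\gamma$ or below. Thus $\limsup\Gamma_s\le3\gamma$. Since $\gamma$ is arbitrary, (C1) gives $f_\epsilon(x^s)\to f_\epsilon^*$. Proposition 2 then gives $\operatorname{dist}(x^s,X_\epsilon)\to0$. ∎

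The examples below use the following device. To put a *brake* $b>0$ on the new facility $x_1$, replace it by two new facilities $x_1'$ and $x_1''$ with the same initial location. Give each of them half the weight of every link of $x_1$, and link them to each other with weight $b/2$.

**Lemma 2.** *The two copies coincide at every iteration. Their common location is updated by*

$$x_1^{s+1}=x_1^s-\frac{\nabla_1F(x^s,\mu_s)}{D_1(x^s,\mu_s)+b/\mu_s}, \tag{15}$$

*where $F$ and $D_1$ belong to the problem without the brake. The other facilities are updated as before. For every $\epsilon\ge0$, the minimizers are those of the original problem with $x_1'=x_1''=x_1$, and the objective gap at the iterates is that of the original problem.*

**Proof.** The copies stay together by symmetry. For each copy, the gradient is $\frac12\nabla_1F$ and the denominator in (3) is $\frac12(D_1+b/\mu_s)$. The new objective is

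$$\tfrac12f_\epsilon(x_1',x_2,\dots)+\tfrac12f_\epsilon(x_1'',x_2,\dots)+\tfrac b2\sqrt{\|x_1'-x_1''\|^2+\epsilon},$$

which gives the remaining claims. ∎

A problem on the real line is regarded as a problem on the first coordinate axis of $\mathbb R^d$. By Proposition 1, its minimizers lie on that axis, and so do iterates started there.

**Lemma 3.** *A schedule that is universal for $\epsilon$ satisfies (C1) and (C2).*

**Proof.** Link one new facility to the point $0$ with weight $2$ and to the point $1$ with weight $1$. Start in $[0,1]$. Then $x^{s+1}=\tau(x^s,\epsilon_s)$, where

$$\tau(x,t)=\frac{\sqrt{x^2+t}}{\sqrt{x^2+t}+2\sqrt{(1-x)^2+t}}. \tag{16}$$

The unique minimizer $\bar x$ of $f_\epsilon$ lies in $[0,\frac12)$ and satisfies $\bar x=\tau(\bar x,\epsilon)$. With $\tau(x,\infty)=\frac13$, the function $\tau$ is continuous on $[0,\frac12)\times[0,\infty]$ and strictly increasing in $t$. Since $x^s\to\bar x$, every limit point $t\in[0,\infty]$ of $\{\epsilon_s\}$ satisfies $\tau(\bar x,t)=\bar x$. Hence $t=\epsilon$, which proves (C1).

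Suppose that $\sum\mu_s<\infty$. In the same problem, put a brake $b=6\sum\mu_s$ on the facility and start it at $1$. By (15), step $s$ has length at most $3\mu_s/b$. The facility therefore stays in $[\frac12,1]$ and cannot approach $\bar x$. This proves (C2). ∎

The construction for (C3) is reminiscent of a body that swims by repeated changes of shape (Purcell 1977). Changes in $\mu_s$ stretch and contract a short link, and this produces a drift in one direction.

**Lemma 4.** *A schedule that is universal for $0$ satisfies (C3).*

**Proof.** By Lemma 3, $\mu_s\to0$. Suppose that (C3) fails. Then there are $\theta\in(0,1]$ and pairs $l\ge k$, with $k$ arbitrarily large, such that

$$V(k,l)\ge\theta M,\qquad M=1+S(k,l). \tag{17}$$

Let $w=1/\sqrt2$, and let $\beta\in(0,\frac14]$ be a small number that will depend only on $\theta$. Consider the problem on the line with

$$f(x_1,x_2)=|x_2-x_1|+w|x_2-1|+w|x_1+1|+\beta|x_1|,$$

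and put a brake $1/\beta$ on $x_1$. We have $f\ge2w+(1-w)|x_2-x_1|+\beta|x_1|$, with equality at $(0,0)$. So $(0,0)$ is the only solution. Start anywhere on the line. By universality, $x^s\to(0,0)$.

Put $z_s=x_2^s-x_1^s$ and $r_s=\sqrt{z_s^2+\mu_s^2}$, so that $r_s\to0$. Below, each $O(\cdot)$ has an absolute constant and holds for all sufficiently large $s$ or $k$. How large may depend on $\beta$.

At $(x^s,\mu_s)$ we have $\nabla_2F=z_s/r_s-w+o(1)$ and $D_2=(1+o(1))/r_s$. Hence

$$x_2^{s+1}-x_2^s=wr_s-z_s+o(r_s).$$

Also $\nabla_1F=w-z_s/r_s+O(\beta)$ and $0\le\mu_sD_1\le2$. Therefore (15) gives

$$\frac{x_1^s-x_1^{s+1}}{\beta}=\mu_s\Big(w-\frac{z_s}{r_s}\Big)+O(\beta r_s),\qquad z_{s+1}=wr_s+O(\beta r_s). \tag{18}$$

For small $\beta$ and large $s$, it follows that $0<z_{s+1}\le\frac34r_s$. Since $r_s\le z_s+\mu_s$, summation gives, for large $k$,

$$\sum_{s=k}^lr_s\le4\,(S(k,l)+z_k)\le4M. \tag{19}$$

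Next, let $z,\mu>0$ and $r=\sqrt{z^2+\mu^2}$. Because $w^2=\frac12$,

$$\mu\Big(w-\frac zr\Big)-w(wr-z)=\frac{(\mu-wr)(wr-z)}{r}=\frac{(\mu-z)^2(\mu+z)^2}{4r(\mu+wr)(z+wr)}\ge\frac{(\mu-z)^2}{8r}. \tag{20}$$

The last step uses $(\mu+z)^2\ge r^2$ and $(\mu+wr)(z+wr)\le(\frac{\mu+z}{2}+wr)^2\le2r^2$. Combining (18) and (20), we get

$$\frac{x_1^s-x_1^{s+1}}{\beta}-w(z_{s+1}-z_s)\ge\frac{(\mu_s-z_s)^2}{8r_s}-O(\beta r_s).$$

Put $Q=\sum_{s=k}^l|\mu_s-z_s|$. Summing, and using the Cauchy-Schwarz inequality and (19), we obtain

$$\frac{x_1^k-x_1^{l+1}}{\beta}-w(z_{l+1}-z_k)\ge\frac{Q^2}{32M}-O(\beta M). \tag{21}$$

It remains to bound $Q$ from below. The number $wr_s$ is the quadratic mean of $z_s$ and $\mu_s$, so it lies between them. By (18),

$$|\mu_{s+1}-\mu_s|\le|\mu_{s+1}-z_{s+1}|+|\mu_s-z_s|+O(\beta r_s).$$

With (17) and (19), this gives $\theta M\le2Q+|\mu_{l+1}-z_{l+1}|+O(\beta M)$. Hence $Q\ge\theta M/4$ when $\beta$ is small and $k$ is large.

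The right side of (21) is now at least $(\theta^2/512-O(\beta))M$. This is at least $\theta^2/1024$ if $\beta$ is a sufficiently small absolute multiple of $\theta^2$. But the left side of (21) tends to zero as $k\to\infty$, a contradiction. ∎

**Theorem 3.** *Let $d\ge1$ and $\epsilon\ge0$, and let $\{\epsilon_s\}$ be any sequence of positive numbers. The HAP satisfies $\operatorname{dist}(x^s,X_\epsilon)\to0$ for every fully chained problem in $\mathbb R^d$ and every initial point if and only if (C1), (C2) and (C3) hold.*

**Proof.** Sufficiency is Lemma 1. The necessity of (C1) and (C2) is Lemma 3. For $\epsilon=0$, the necessity of (C3) is Lemma 4. For $\epsilon>0$, condition (C3) follows from (C1), because

$$V(k,l)\le S(k,l)\sup_{s\ge k}\frac{|\mu_{s+1}-\mu_s|}{\mu_s}.\qquad∎$$

Condition (C3) holds for every nonincreasing schedule, and for every schedule with $\epsilon_{s+1}/\epsilon_s\to1$. Thus $\epsilon_s=(s+1)^{-\gamma}$ is universal for $0$ exactly when $0<\gamma\le2$, and geometric reduction at every iteration is never universal. The schedule $\epsilon_s=(2+(-1)^s)/(s+1)$ satisfies (C1) and (C2) with $\epsilon=0$, but it fails (C3).

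## 4. RATES OF CONVERGENCE AND CONVERGENCE OF THE ITERATES

We begin with the constant schedule of Rosen and Xue.

**Theorem 4.** *If $\epsilon_s=\epsilon>0$ for all $s$, then with $R=\sqrt{\Delta^2+\epsilon}$,*

$$f_\epsilon(x^{s+1})-f_\epsilon^*\le\Big(1-\frac{\epsilon^{3/2}}{8W\Lambda R^3}\Big)\big(f_\epsilon(x^s)-f_\epsilon^*\big).$$

*The exponent $3/2$ cannot be lowered. There are a fixed problem and initial point for which, for every $\epsilon>0$, the ratio of successive gaps has a limit of at least $1-4\epsilon^{3/2}$.*

**Proof.** The inequality is Corollary 1. For the example, link $x_1$ to the points $\pm1$ with unit weights, put a brake $1$ on it, and start at $\frac12$. For $x_1>0$ we have $\nabla_1F<D_1x_1$, so the iterates remain positive. They tend to the minimizer $0$, and $0<f_\epsilon''(0)\le2\epsilon$. By (15), $x_1^{s+1}/x_1^s\to1-t$ with $0\le t\le2\epsilon^{3/2}$. The ratio of gaps tends to $(1-t)^2\ge1-4\epsilon^{3/2}$. ∎

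We now turn to the unperturbed problem. Call a schedule *gradual* if it is nonincreasing, tends to zero, and satisfies

$$t_s:=\frac1{\mu_{s+1}}-\frac1{\mu_s}\to0.$$

In that case $\mu_s/\mu_{s+1}=1+t_s\mu_s$. Also $1/\mu_s=o(s)$, so $\sum\mu_s=\infty$.

We will use the following elementary fact. If $\rho_{s+1}\le(1-\gamma_s)\rho_s+\gamma_sb_s$ for large $s$, where $0\le\gamma_s\le1$ and $\sum\gamma_s=\infty$, then

$$\limsup\rho_s\le\limsup b_s. \tag{22}$$

Indeed, for $b>\limsup b_s$, we eventually have $(\rho_{s+1}-b)_+\le(1-\gamma_s)(\rho_s-b)_+$.

**Theorem 5.** *Under a gradual schedule, for every problem and initial point,*

$$f(x^s)-f^*\le6W\sqrt{\epsilon_s}\qquad\text{for all sufficiently large }s.$$

**Proof.** Apply (13) with $\epsilon=0$, and put $\rho_s=\Gamma_s/\mu_s\ge0$. For large $s$,

$$\rho_{s+1}\le(1+t_s\mu_s)\big((1-\kappa\mu_s)\rho_s+5W\kappa\mu_s\big)\le\big(1-(\kappa-t_s)\mu_s\big)\rho_s+5W\kappa\mu_s(1+t_s\mu_s).$$

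By (22), $\limsup\rho_s\le5W$. Finally, $f(x^s)-f^*\le\Gamma_s$. ∎

When $X_0$ is a single point, Theorem 3 already gives convergence of $\{x^s\}$. The next theorem does not assume uniqueness.

**Theorem 6.** *Suppose that the schedule is gradual and that $\sqrt{\epsilon_s}=O(s^{-\gamma})$ for every $\gamma<1$. Then, for every problem and initial point, $\sum_s\|x^{s+1}-x^s\|_\infty<\infty$, and $\{x^s\}$ converges to a solution of (1).*

**Proof.** Let $s$ be large, and let $C$ denote constants independent of $s$. Put $E_s=E(x^s,\mu_s)$. Since $E_s-\delta_s=E(x^{s+1},\mu_s)\ge0$, we have $0\le\delta_s\le E_s$. Let $\xi^s$ be a point of $X_0$ nearest to $x^s$. By (5),

$$\|x^s-\xi^s\|_\infty^2\le C(E_s+\mu_s^2).$$

We first control the change in $E$ caused by lowering $\mu$. Apply (12) with $\xi=\xi^s$ and $\nu=0$, and use the inequality of arithmetic and geometric means on the middle term:

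$$E_s+\alpha\mu_s\le\mu_s\Psi(x^s,\mu_s)+(E_s+\mu_s^2)+C\delta_s/\mu_s.$$

Thus $\alpha-\Psi(x^s,\mu_s)\le\mu_s+C\delta_s/\mu_s^2$. The function $E(x^{s+1},\cdot)$ is convex with derivative $\Psi-\alpha$. Using the last bound at index $s+1$, we get

$$E_{s+1}\le E_s-\delta_s+(\mu_s-\mu_{s+1})\big(\mu_{s+1}+C\delta_{s+1}/\mu_{s+1}^2\big).$$

Since $\mu_s-\mu_{s+1}=o(\mu_{s+1}^2)$, the last term is at most $\mu_s^3+\frac12\delta_{s+1}$. Hence $G_s=E_s-\frac12\delta_s$ satisfies

$$0\le G_s\le E_s,\qquad G_{s+1}\le G_s-\tfrac12\delta_s+\mu_s^3. \tag{23}$$

Next we bound $\delta_s$ from below. Put

$$q=1+\eta/3,\qquad\lambda=\mu_s^{2/3},\qquad\zeta=(1-\lambda)\xi^s+\lambda\,x(\mu_s^{1/3}).$$

The pair $(\zeta,\mu_s)$ is a convex combination of $(\xi^s,0)$ and $(x(\mu_s^{1/3}),\mu_s^{1/3})$. The convexity of $E$ and (6) give

$$E(\zeta,\mu_s)\le C\lambda\mu_s^{(1+\eta)/3}=C\mu_s^q.$$

Also $\|\zeta-\xi^s\|_\infty\le\lambda\Delta$ and $q\le\frac43$, so $\|x^s-\zeta\|_\infty^2\le C(E_s+\mu_s^q)$. Apply (12) with $\xi=\zeta$ and $\nu=\mu_s$:

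$$E_s-C\mu_s^q\le\tfrac12(E_s+\mu_s^q)+C\delta_s/\mu_s.$$

Substituting this in (23), we find a $\kappa'>0$ with

$$G_{s+1}\le(1-\kappa'\mu_s)G_s+C\mu_s^{q+1}.$$

Because $(\mu_s/\mu_{s+1})^q=1+o(\mu_s)$, we may apply (22) to $G_s/\mu_s^q$. It gives $G_s=O(\mu_s^q)$.

Finally, choose $\gamma<1$ and $\vartheta>0$ such that $\gamma q\ge1+\vartheta$ and $3\gamma\ge2+\vartheta$. By (23),

$$\sum_{s=N}^{2N-1}\delta_s\le2G_N+2N\mu_N^3=O(N^{-1-\vartheta}).$$

The Cauchy-Schwarz inequality and (10) now give

$$\sum_{s=N}^{2N-1}\|x^{s+1}-x^s\|_\infty=O(N^{-\vartheta/2}).$$

Summing over $N=2^i$ shows that the path has finite length. Its limit is optimal by Theorem 5. ∎

**Corollary 2.** *For every positive sequence $\omega_s\to\infty$, there is one schedule under which, for every problem and initial point, $\{x^s\}$ converges to a solution of (1) and $f(x^s)-f^*=O(\omega_s/s)$.*

**Proof.** Put $\tilde\omega_s=\min\{\ln(s+3),\inf_{t\ge s}\omega_t\}$ and $1/\mu_s=\sum_{t=0}^s1/\tilde\omega_t$. The sequence $\tilde\omega_s$ is nondecreasing and tends to infinity. So the schedule is gradual and $\mu_s\le\tilde\omega_s/(s+1)$. Theorems 5 and 6 apply. ∎

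Those theorems also apply to $\epsilon_s=(\ln(s+3)/(s+3))^2$. The next two propositions show the limits of these results.

**Proposition 3.** *Let $d\ge2$. For every schedule, there are a problem and an initial point with $\limsup s\,(f(x^s)-f^*)=\infty$.*

**Proof.** Suppose that the error is $O(1/s)$ for every problem and initial point. In the first problem of Lemma 3, $f(x)-f^*=x$ on $[0,1]$, and (16) gives $x^{s+1}\ge\mu_s/(2+3\mu_s)$. Hence there is an $A>0$ with $\mu_s\le A/(s+1)$ for all $s$.

Now link $x_1$ to the points $(\pm1,0)$ with unit weights, put a brake $b=8A$ on it, and start at $(0,1)$. The iterates have the form $(0,y_s)$, and (15) gives $y_{s+1}\ge y_s/(1+2\mu_s/b)$. Therefore, for $s\ge1$,

$$y_s\ge\exp\big(-\tfrac14(1+\ln s)\big).$$

The error is $2\sqrt{1+y_s^2}-2\ge y_s^2/2$, which is at least a positive multiple of $s^{-1/2}$. This is a contradiction. ∎

**Proposition 4.** *Let $d\ge2$. There are a problem, an initial point and a nonincreasing schedule, universal for $0$, such that $\{x^s\}$ has no limit.*

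**Proof.** Let $a_\pm=(\pm1,0)$ and

$$f=\|x_1-a_-\|+\|x_2-x_1\|+\|x_2-a_-\|+2\|x_2-a_+\|.$$

Put a brake $1$ on $x_1$, and start both facilities at $(0,1)$. They remain strictly above the first axis.

For $\epsilon>0$, the minimizer of $f_\epsilon$ lies on the segment $[a_-,a_+]$. With $\psi(t)=t/\sqrt{t^2+\epsilon}$, its first coordinates satisfy

$$\psi(x_1+1)=\psi(x_2-x_1),\qquad\psi(x_2-x_1)+\psi(x_2+1)=2\psi(1-x_2).$$

Since $\psi$ is increasing, $x_2-x_1=(x_2+1)/2$ and $0\le x_2\le\frac13$.

We build the schedule by alternating two phases. In the first, hold the perturbation constant until the phase has added at least $1$ to $\sum\mu_s$, the facilities $x_1$ and $x_2$ are distinct, and the first coordinate of $x_2$ is below $\frac12$. This is possible by Theorem 4.

To choose the second phase, fix $x_1$ and consider the unperturbed Weiszfeld iteration for $x_2$. Its data points $x_1,a_-,a_+$ are noncollinear and have weights $1,1,2$, so its unique minimizer is $a_+$. It starts away from the data points, and its later iterates lie in the interior of their triangle. For noncollinear data, a Weiszfeld sequence that never meets a data point converges to the minimizer (Kuhn 1973). So after some number $N$ of steps, the first coordinate of $x_2$ exceeds $\frac34$.

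In the HAP, the brake limits each step of $x_1$ to $2\mu_s$. By continuity, $N$ steps of the HAP have the same effect for every sufficiently small constant perturbation. Choose such a perturbation, below half the previous one, take these $N$ steps, and return to the first phase with it.

The resulting schedule is nonincreasing and satisfies (C1)–(C3) with $\epsilon=0$. The first coordinate of $x_2^s$ is infinitely often below $\frac12$ and infinitely often above $\frac34$. ∎

## 5. GLOBAL CONVERGENCE OF THE GAUSS-SEIDEL HAP

In the Gauss-Seidel version, each facility uses the latest locations of the others. We count a full sweep as one iteration.

**Algorithm GSHAP**

**STEP 0.** Take an initial point $x^0$ and a schedule $\{\epsilon_s\}$. Set $s:=0$.

**STEP 1.** For $j=1,\dots,n$ in order, set $x_j^{s+1}:=T_j\big((x_1^{s+1},\dots,x_{j-1}^{s+1},x_j^s,\dots,x_n^s),\sqrt{\epsilon_s}\big)$.

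**STEP 2.** Increase $s$ by one and return to Step 1.

**Theorem 7.** *Theorems 3, 5 and 6, Corollary 2 and Proposition 3 also hold for the GSHAP.*

**Proof.** The iterates again lie in $K^n$. Consider a sweep from $x$ to $x+h$ with parameter $\mu$ and decrease $\delta$. Let $x^{(j)}$ be the configuration just before facility $j$ moves, and put $\tilde D_j=D_j(x^{(j)},\mu)$. Applying (9) to each single facility step gives

$$\sum_j\tilde D_j\|h_j\|^2\le2\delta.$$

Since $\tilde D_j\ge1/(\Lambda R)$, inequality (10) holds. Since $\sum_j\tilde D_j\le2W/\mu$, we also have $\sum_j\tilde D_j\|h_j\|\le2\sqrt{W\delta/\mu}$.

We compare $\nabla_jF(x,\mu)$ with $\nabla_jF(x^{(j)},\mu)=-\tilde D_jh_j$. They differ only through links $e$ from $j$ to new facilities $k<j$. The inequality

$$\Big\|\frac Z{\|Z\|}-\frac{Z'}{\|Z'\|}\Big\|\le\frac{2\|Z-Z'\|}{\|Z\|}$$

shows that such a link contributes at most $2c_e\|h_k\|/r_e$, with $r_e$ evaluated at $x$. Neither end of $e$ has moved before facility $k$ is updated, so $c_e/r_e$ is one of the terms of $\tilde D_k$. Therefore

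$$\sum_j\|\nabla_jF(x,\mu)\|\le3\sum_j\tilde D_j\|h_j\|\le6\sqrt{W\delta/\mu}.$$

By the joint convexity of $F$, inequality (12) holds with $\sqrt{2W\delta/\mu}$ replaced by $6\sqrt{W\delta/\mu}$. Thus (13) holds with a smaller $\kappa$. Lemma 1, Theorems 5 and 6 and Corollary 2 use the algorithm only through these inequalities and the inclusion $x^s\in K^n$.

For the negative results, we realize the brake differently. Add a new facility linked only to $x_1$, with weight $b$, and update it immediately before $x_1$. It moves exactly to $x_1$, after which $x_1$ obeys (15). The minimizers are the original ones with the added facility placed at $x_1$, and the objective gap is at least the original gap. The proofs of Lemma 3 and Proposition 3 therefore carry over.

In Lemma 4, the facility $x_2$ now sees $\tilde z_s=x_2^s-x_1^{s+1}=z_s+O(\beta\mu_s)$. With $\tilde r_s=\sqrt{\tilde z_s^2+\mu_s^2}=r_s+O(\beta r_s)$, its update gives $z_{s+1}=w\tilde r_s+o(\tilde r_s)$. Hence (18) remains valid, and the rest of that proof applies as written. ∎

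Conditions (C1)–(C3) thus describe all schedules under which either form of the HAP approaches the optimal set of every fully chained problem. When that set has more than one point, Theorem 6 gives a sufficient condition for convergence of the whole sequence, and Proposition 4 shows that the HAP needs some condition beyond (C1)–(C3). We have not characterized the schedules with this stronger property.

## REFERENCES

BECK, A. 2015. On the Convergence of Alternating Minimization for Convex Programming with Applications to Iteratively Reweighted Least Squares and Decomposition Schemes. *SIAM J. Optim.* **25**, 185–209.

BECK, A., AND S. SABACH. 2015. Weiszfeld's Method: Old and New Results. *J. Optim. Theory Appl.* **164**, 1–40.

BOCHNAK, J., M. COSTE AND M.-F. ROY. 1998. *Real Algebraic Geometry*. Springer, Berlin.

BOŢ, R. I., AND C. HENDRICH. 2012. A Variable Smoothing Algorithm for Solving Convex Optimization Problems. arXiv:1207.3254.

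DAUBECHIES, I., R. DEVORE, M. FORNASIER AND C. S. GÜNTÜRK. 2010. Iteratively Reweighted Least Squares Minimization for Sparse Recovery. *Comm. Pure Appl. Math.* **63**, 1–38.

EYSTER, J. W., J. A. WHITE AND W. W. WIERWILLE. 1973. On Solving Multifacility Location Problems Using a Hyperboloid Approximation Procedure. *AIIE Trans.* **5**, 1–6.

FRENK, J. B. G., AND M. J. KLEIJN. 1994. On Miehle's Algorithm and the Perturbed $l_p$-Distance Multifacility Location Problem. *Studies in Locational Analysis* **7**.

HOFFMAN, A. J. 1952. On Approximate Solutions of Systems of Linear Inequalities. *J. Res. Nat. Bur. Standards* **49**, 263–265.

KUHN, H. W. 1973. A Note on Fermat's Problem. *Math. Prog.* **4**, 98–107.

KÜMMERLE, C., C. MAYRINK VERDUN AND D. STÖGER. 2021. Iteratively Reweighted Least Squares for Basis Pursuit with Global Linear Convergence Rate. *Advances in Neural Information Processing Systems* **34**.

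MIEHLE, W. 1958. Link-Length Minimization in Networks. *Opns. Res.* **6**, 232–243.

MORRIS, J. G. 1981. Convergence of the Weiszfeld Algorithm for Weber Problems Using a Generalized "Distance" Function. *Opns. Res.* **29**, 37–48.

OSTRESH, L. M. 1977. The Multifacility Location Problem: Applications and Descent Theorems. *J. Regional Sci.* **17**, 409–419.

PURCELL, E. M. 1977. Life at Low Reynolds Number. *Amer. J. Phys.* **45**, 3–11.

ROSEN, J. B., AND G. L. XUE. 1992. On the Convergence of Miehle's Algorithm for the Euclidean Multifacility Location Problem. *Opns. Res.* **40**, 188–191.

ROSEN, J. B., AND G. L. XUE. 1993. On the Convergence of a Hyperboloid Approximation Procedure for the Perturbed Euclidean Multifacility Location Problem. *Opns. Res.* **41**, 1164–1171.

TOYODA, M., A. NISHIOKA AND M. TANAKA. 2023. Convergence Rate Analysis of Continuous- and Discrete-Time Smoothing Gradient Algorithms. arXiv:2312.04192.

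TSENG, P. 2010. Approximation Accuracy, Gradient Methods, and Error Bound for Structured Convex Optimization. *Math. Prog.* **125**, 263–295.

VORONIN, S., AND I. DAUBECHIES. 2015. An Iteratively Reweighted Least Squares Algorithm for Sparse Regularization. arXiv:1511.08970.

WEISZFELD, E. 1937. Sur le point pour lequel la somme des distances de $n$ points donnés est minimum. *Tôhoku Math. J.* **43**, 355–386.

ZHOU, Z., AND A. M.-C. SO. 2017. A Unified Approach to Error Bounds for Structured Convex Optimization Problems. *Math. Prog.* **165**, 689–728.
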